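# Continual Prediction Under a Capacity Constraint: A Convex Benchmark for Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can an agent predict a Gaussian process if its state may hold only $B$ bits of information about the past? Wen et al. (2025) posed this problem as a model of continual learning and solved it under conditions that make a linear Gaussian agent optimal. We solve it for every system, horizon and capacity, up to logarithmic factors in capacity and a factor $1+\varepsilon$ in loss. A convex program bounds the loss of all agents from below. Over $T$ steps, a deterministic agent with $\varepsilon^{-1}B\,\mathrm{polylog}(B,T,1/\varepsilon)$ bits of actual memory comes within $1+\varepsilon$ of this bound, regardless of the dimension and conditioning of the system. For fixed dimension, horizon and $\varepsilon$, $(1+o(1))B$ bits suffice. The program is exact when the observations are independent. In general, linear Gaussian agents can need arbitrarily more capacity than nonlinear ones, already in dimension two.

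## 1 Introduction

A continual learner summarizes its experience in a state and updates that state as data arrive. When the state is small, the learner must discard information before knowing everything it will later observe. Kumar et al. (2023) measure the size of a state by its mutual information with the history. Wen et al. (2025) impose this constraint on linear-quadratic-Gaussian (LQG) prediction, where the unconstrained solution is the Kalman filter. Their formulation isolates a basic question: *how much must an agent remember to reach a given prediction loss?*

Wen et al. approach it through a batch relaxation, in which the agent may reread its history before each prediction. They give sufficient conditions under which a linear Gaussian agent implements the batch solution incrementally, and these always hold for scalar systems. The problem is left unsolved when the conditions fail, and their necessity is stated as open. Wen et al. also observe that a limit on actual memory bits is more natural than an information limit, but harder to analyze.

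Several neighboring theories treat related constraints. Gaussian sequential rate-distortion reduces to semidefinite programming (Tanaka et al., 2017), but charges for acquiring information and lets the decoder retain it freely. Fox and Tishby (2016) charge for each memory update of a linear Gaussian controller. Cascade source coding treats the two-step version with a bit budget (Cuff et al., 2009). Time-varying model reduction counts real state variables (Dewilde and van der Veen, 1998), without accounting for their precision. Our problem combines a long horizon, arbitrary nonlinear updates, and a budget on everything retained.

We treat the state as one representation that must serve all later predictions. Each of those predictions may also use the observations that arrive before it is due. Accounting for this timing gives a lower bound on capacity that resembles directed information (Massey, 1990). The bound is minimized by Gaussian predictions and is convex in their covariance.

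Our main result is that this convex benchmark is nearly attainable on every instance. The agent that attains it has finitely many states, so information capacity and memory bits are equivalent up to the same factors. Neither ingredient of the existing solution gives such a characterization. The batch relaxation can underestimate capacity by a factor proportional to the dimension, and linear Gaussian agents can overspend it by an unbounded factor.

## 2 From Batch to Incremental Prediction

### 2.1 Batch Prediction: What Does One Prediction Cost?

The LQG model is

$$
\theta_{t+1}=A\theta_t+\omega_t,\qquad Y_t=C\theta_t+\nu_t, \tag{1}
$$

where $\theta_t\in\mathbb R^d$, and $\theta_0$ and the noises are independent centered Gaussians. Write $H_t=Y_{1:t}$ and $Y=Y_{1:T}$. We assume $\operatorname{Cov}(Y)\succ0$, which holds whenever the observation noise is nondegenerate. Our general results use only this assumption and joint Gaussianity, so they also cover time-varying and non-Markov models. Logarithms are base two unless written $\ln$.

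An *agent* starts from a constant $S_0$, draws its state $S_t$ given $(S_{t-1},Y_t)$, and draws a prediction $X_t$ given $S_t$. As in Wen et al. (2025), these rules may depend on $t$ and on the known model. The agent has *capacity* $B$ if

$$
I(S_t;H_t)\le B,\qquad t=1,\dots,T.
$$

It is *linear Gaussian* if both rules are linear with additive independent Gaussian noise. It is a *$b$-bit agent* if it is deterministic and each $S_t$ takes at most $2^b$ values. A $b$-bit agent has capacity $b$.

With $m_t=\mathbb E[\theta_t\mid H_t]$, the prediction error decomposes as

$$
\mathbb E\|\theta_t-X_t\|^2=\mathbb E\|\theta_t-m_t\|^2+D_t,\qquad D_t=\mathbb E\|m_t-X_t\|^2 .
$$

Only the excess loss $D_t$ depends on the agent. Let $D^*(B)$ be the infimum of $\sum_tD_t$ over agents of capacity $B$, and let $D_{\rm bit}(b)$ be the infimum over $b$-bit agents. A multiplicative guarantee for excess loss implies the same guarantee for total error.

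The batch relaxation draws $X_t$ directly from $H_t$ subject to $I(X_t;H_t)\le B$. Its value $D_{\rm batch}(B)\le D^*(B)$ is given by reverse water-filling at each time.

### 2.2 A Shared State for All Future Predictions

The batch constraint charges only for the current prediction. To include the later ones, define the *retention* of a prediction process at time $t$ by

$$
R_t=\sum_{s=t}^T I\big(H_t;X_s\mid X_{t:s-1},Y_{t+1:s}\big). \tag{2}
$$

The first summand is the batch cost. Each later summand measures information about $H_t$ that appears in a prediction and was not supplied by intervening observations or predictions. That information must have passed through $S_t$. Accordingly, every agent satisfies $R_t\le I(S_t;H_t)$ (Lemma 1).

### 2.3 Gaussian Channels and a Convex Benchmark

A *causal Gaussian channel* is a prediction process

$$
X=\mu+N,\qquad \mu=FY, \tag{3}
$$

where $F$ is block lower triangular and $N$ is a nondegenerate centered Gaussian vector independent of $Y$. The noise may be correlated across time. Call the channel *feasible* if $R_t\le B$ for all $t$, and define

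$$
V(B)=\inf\Big\{\sum_tD_t:\ X\text{ is a feasible causal Gaussian channel}\Big\}. \tag{4}
$$

**Proposition 1 (Convex benchmark).** *For every $B\ge0$, $D^*(B)\ge V(B)\ge D_{\rm batch}(B)$. Problem (4) is convex in the joint covariance of $(Y,X)$. Its objective is affine, and with $O_s=(X_{t:s},Y_{t+1:s})$,*

$$
\begin{aligned}
2R_t={}&\log\det\operatorname{Cov}(Y)-\log\det\operatorname{Cov}(H_t\mid O_T)\\
&-\sum_{s=t}^{T-1}\log\det\operatorname{Cov}(Y_{s+1}\mid O_s).
\end{aligned} \tag{5}
$$

The proof is in Appendix A. The program involves only the predictions, so it remains to find a small state that produces them.

## 3 Linear Agents and Their Limits

### 3.1 When a Linear Agent Is Optimal

**Proposition 2 (Independent observations).** *If $Y_1,\dots,Y_T$ are independent, then $D^*(B)=V(B)$ for every $B$, and a linear Gaussian agent attains this value.*

The agent stores a noisy partial sum for each future prediction. Later observations say nothing about these sums, so their information content equals $R_t$.

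This exact solution can be far from the batch one. Consider a delay line, in which each observation becomes important only $d-1$ steps after it arrives. A batch predictor describes one observation at a time, while an agent must carry $d$ of them. Appendix B.2 gives such a system where matching $D_{\rm batch}(B)$ requires capacity at least $d(B-\tfrac12)$. A linear Gaussian agent is nevertheless optimal there. The conditions of Wen et al. imply $D^*=D_{\rm batch}$, so they are not necessary for linear optimality.

### 3.2 Example: Range Versus Precision

Suppose now that a sensor reports a unit-variance signal plus a large, slowly changing offset. To remove the offset, a linear agent must store its entire range at unit precision. A nonlinear agent can store only its low-order digits, since the next observation supplies the rest.

**Proposition 3 (Unbounded suboptimality of linear agents).** *For all integers $k\ge2$ and $T\ge k^2$, and every finite $B$, there is a stable stationary system (1) with $d=2$ and scalar observations such that:*

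1. *every linear Gaussian agent of capacity $B$ has $\mathbb E\|\theta_t-X_t\|^2\ge1-1/k$ at every time;*
2. *a $(2+6\log k)$-bit agent has average error $O(1/k)$, with an absolute constant.*

*Always predicting zero has error $1+1/k$.*

The proof is in Appendix B.3. The mechanism is coding with decoder side information (Wyner and Ziv, 1976), implemented as in modulo analog-to-digital conversion (Ordentlich et al., 2018). Nonlinear strategies give comparable gains in decentralized control (Witsenhausen, 1968; Mitter and Sahai, 1999).

## 4 Modular Memory Suffices at Every Capacity

In the example, a single observation resolves the stored residue. In general, side information arrives gradually and in different directions, and the agent cannot afford to store it while waiting. The next theorem shows that modular arithmetic handles every such case.

**Theorem 1 (Dimension-free approximation).** *For every $B>0$ and $0<\varepsilon\le1$, there is a $b$-bit agent with $\sum_tD_t\le(1+\varepsilon)V(B)$, where*

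$$
b=O\!\left(\frac B\varepsilon\,\log^2(2T)\,\log\frac{(B+2)T}{\varepsilon}\right) \tag{6}
$$

*with an absolute constant. Consequently,*

$$
D^*(b)\le D_{\rm bit}(b)\le(1+\varepsilon)V(B)\le(1+\varepsilon)D^*(B). \tag{7}
$$

The overhead does not depend on the dimensions, noise levels, stability or conditioning of the system. In particular, the theorem applies when $B\ll d$. The construction also works time by time: it matches each $D_t$ of any feasible channel within a factor $1+\varepsilon$.

The proof, in Appendix C, has three parts. First, we summarize what crosses one time cut by a few linear measurements, each with a release time. A determinant potential, of the kind used in online row sampling (Cohen et al., 2016), bounds their number and their total cost in terms of $R_t$.

Second, we recover the predictions from these measurements with an estimator that barely amplifies measurement errors. This is an array construction from $H^\infty$ estimation (Hassibi et al., 1999), related to the distance formula of Arveson (1975). It allows summaries to be built from other summaries along a binary indexed tree (Fenwick, 1994).

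Third, we accumulate only the unpredictable part of each measurement, in a register that wraps around. Intermediate overflows are harmless when the final sum is in range, a fact familiar from digital filtering (Jackson et al., 1968). This removes the dependence on conditioning.

At large budgets, the benchmark also has the correct leading constant.

**Theorem 2 (First-order tightness).** *Let $n=dT$ and $\Lambda=\log((B+2)n/\varepsilon)$. The conclusions of Theorem 1 also hold with*

$$
b=B+O\big(\sqrt{nB\Lambda}+n\Lambda\big). \tag{8}
$$

For fixed $d$, $T$ and $\varepsilon$, this is $(1+o(1))B$ uniformly over systems. Uniformity matters here, since the hard instances in Section 3 vary with $B$. The proof is in Appendix D.

## 5 Concluding Remarks

The memory needed for Gaussian continual prediction is governed by the information that future predictions use and future observations do not resupply in time. A convex program minimizes the loss under a budget on this quantity, and a finite-state agent nearly attains its value.

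The characterization is exact for independent observations and approximate otherwise. We do not determine $D^*(B)$ exactly in general, or which factors in (6) are necessary. The $\Omega(\log T)$ memory bound for the majority of $T$ random signs (Braverman et al., 2020) suggests that finite-state agents need some dependence on the horizon. Whether this dependence can be removed under the information constraint remains open.

# Appendix

We use two standard facts (Cover and Thomas, 2006). A Gaussian maximizes differential entropy for a given covariance. Also, an estimate carrying at most $B$ bits about $d$ independent $\mathcal N(0,v)$ variables has total squared error at least $dv\,4^{-B/d}$. We call the latter the rate-distortion bound.

## A Proof of the Convex Benchmark

Fix $t$, and write $O_s=(X_{t:s},Y_{t+1:s})$ and $O_s^-=(X_{t:s-1},Y_{t+1:s})$. Thus $O_t^-$ is empty.

### A.1 Two Properties of Retention

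**Lemma 1 (State bound).** *Every agent satisfies $R_t\le I(S_t;H_t)$.*

*Proof.* The predictions $X_{t:s}$ are functions of $S_t$, $Y_{t+1:s}$ and fresh randomness. Hence $I(H_t;X_s\mid S_t,O_s^-)=0$, and the chain rule gives

$$
I(H_t;S_t\mid O_s^-)=I(H_t;X_s\mid O_s^-)+I(H_t;S_t\mid O_s).
$$

Given $H_s$, the observation $Y_{s+1}$ is independent of $(S_t,X_{t:s})$. Therefore

$$
I(H_t;S_t\mid O_{s+1}^-)\le I(H_t,Y_{s+1};S_t\mid O_s)=I(H_t;S_t\mid O_s).
$$

Iterating these two relations from $s=t$ proves the claim. ∎

**Lemma 2 (Retention identity).** *For every agent and every causal Gaussian channel,*

$$
R_t=I(H_t;O_T)+\sum_{s=t}^{T-1}\big[I(Y_{s+1};O_s)-I(Y_{s+1};H_s)\big]. \tag{9}
$$

*Proof.* Expanding in the order $X_t,Y_{t+1},X_{t+1},\dots$ gives

$$
I(H_t;O_T)=R_t+\sum_{s=t}^{T-1}I(H_t;Y_{s+1}\mid O_s).
$$

In both cases, $X_{t:s}$ is independent of $Y_{s+1}$ given $H_s$. Thus

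$$
I(Y_{s+1};H_s)=I(Y_{s+1};H_t,O_s)=I(Y_{s+1};O_s)+I(H_t;Y_{s+1}\mid O_s).
$$

The left side is finite because $\operatorname{Cov}(Y)\succ0$. Substitution gives (9). ∎

### A.2 Proof of Proposition 1

Take an agent of capacity $B$ and finite loss. Center its predictions and add independent $\mathcal N(0,\alpha I)$ noise to them. Its capacity is unchanged, and its loss increases by at most $\alpha dT$.

Let $FY$ be the linear least-squares estimate of $X$ from $Y$. The prediction $X_s$ is independent of the observation innovations after time $s$, so $F$ is block lower triangular. Also, $\operatorname{Cov}(X-FY)\succeq\alpha I$. There is therefore a causal Gaussian channel with the same joint covariance, and hence the same loss.

For a Gaussian vector $G$ and any $O$, the entropy of $G$ given $O$ is at most the entropy of its linear prediction residual. By maximum entropy, $I(G;O)$ is at least its value under the jointly Gaussian law with the same covariance. Apply this to $I(H_t;O_T)$ and to each $I(Y_{s+1};O_s)$ in (9). The Gaussian channel then has retention no larger than the agent's at every $t$, so it is feasible by Lemma 1. Letting $\alpha\downarrow0$ gives $D^*(B)\ge V(B)$. The bound $V(B)\ge D_{\rm batch}(B)$ follows from $R_t\ge I(H_t;X_t)$.

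For Gaussian channels, (9) becomes (5), because

$$
\det\operatorname{Cov}(Y)=\det\operatorname{Cov}(H_t)\prod_{s=t}^{T-1}\det\operatorname{Cov}(Y_{s+1}\mid H_s).
$$

These channels correspond to the positive definite joint covariances with the prescribed $Y$ block and with $\operatorname{Cov}(X,Y)\operatorname{Cov}(Y)^{-1}$ block lower triangular. This set is convex, and the loss is affine on it. Each conditional covariance in (5) is a Schur complement, which is concave in the Loewner order. Since $-\log\det$ is convex and decreasing, $R_t$ is convex. ∎

## B Linear Agents: Optimality and Separation Proofs

### B.1 Proof of Proposition 2

Given a feasible channel, let the agent draw $N$ at time $1$ and keep

$$
S_t=(U_{t,s})_{s\ge t},\qquad U_{t,s}=N_s+\sum_{r\le t}F_{sr}Y_r.
$$

It predicts $X_t=U_{t,t}$, so it is linear Gaussian and reproduces the channel. The difference $X_s-U_{t,s}$ is a function of $Y_{t+1:s}$, which is independent of $(H_t,S_t)$. Hence

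$$
R_t=\sum_{s\ge t}I(H_t;U_{t,s}\mid U_{t,t},\dots,U_{t,s-1})=I(H_t;S_t).
$$

Along a minimizing sequence for (4), $F$ and $\operatorname{Cov}(N)$ are bounded. A subsequential limit defines a linear Gaussian agent with loss $V(B)$. It has capacity $B$ because mutual information is lower semicontinuous under convergence in distribution. Proposition 1 shows that it is optimal. ∎

### B.2 The Delay Line

Let $T=2d-1$, $g^2=T4^B$ and $\theta_0=0$. Let the first coordinates $\theta_t^1$, $t\ge1$, be independent standard Gaussians, and set

$$
\theta_{t+1}^{j+1}=g\,\theta_t^j,\qquad Y_t=\theta_t^1+\nu_t,\qquad \nu_t\sim\mathcal N(0,1).
$$

The observations are independent. For $t\ge d$, the last coordinate of $m_t$ is $g^{d-1}Y_{t-d+1}/2$, with variance $v=g^{2d-2}/2$. For $t<d$ it is zero. Every other coordinate has variance at most $v/g^2$. Describing only the last coordinate gives

$$
D_{\rm batch}(B)\le dv\,4^{-B}+dTv/g^2=2dv\,4^{-B}.
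$$

For an agent of capacity $B'$,

$$
I(Y_{1:d};X_{d:T})\le I(H_d;S_d,Y_{d+1:T})=I(H_d;S_d)\le B'.
$$

The rate-distortion bound gives $D^*(B')\ge dv\,4^{-B'/d}$. Matching the batch loss therefore requires $B'\ge d(B-\tfrac12)$. In particular, $D^*(B)>D_{\rm batch}(B)$ when $d\ge2$ and $B>1$.

### B.3 Proof of Proposition 3

Set $M^2=k4^B$. Let $\theta_t=(u_t,e_t)$, where the $e_t$ are independent standard Gaussians. Independently, let $u_t$ be a stationary first-order autoregression with variance $1/k$ and coefficient $a=1-1/(kTM^2)$. The observations are

$$
Y_t=o_t+e_t+\nu_t,\qquad o_t=M\sqrt k\,u_t,\qquad \nu_t\sim\mathcal N(0,1/k).
$$

**Linear agents.** Since $I(o_t;S_{t-1})\le B$, we have $v:=\operatorname{Var}(o_t\mid S_{t-1})\ge M^24^{-B}=k$. All variables are jointly Gaussian, and $(e_t,\nu_t)$ is independent of $(o_t,S_{t-1})$. Thus

$$
\operatorname{Var}(e_t\mid S_{t-1},Y_t)=1-\frac1{1+1/k+v}\ge1-\frac1k.
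$$

The prediction is generated from $(S_{t-1},Y_t)$, so this bounds its error from below.

**A modular agent.** Let $[x]$ be the nearest multiple of $k^{-2}$. One register stores $\sum_{i\le\min(t,k)}[Y_i/k]$ modulo $2k$. For $t>k$, a second register stores

$$
Z_t=[Y_t]-\sum_{i\le k}[Y_i/k]
$$

modulo $2k$, which can be computed from $Y_t$ and the first register. Each register takes $2k^3$ values. The agent predicts zero for $t\le k$. Afterwards it predicts $(0,\bar Z_t)$, where $\bar Z_t\in[-k,k)$ represents the stored residue.

We have $\mathbb E(o_t-o_i)^2\le2M^2T(1-a)=2/k$. Hence $Z_t-e_t$ is the sum of a centered Gaussian of variance at most $5/k$ and a rounding error of size at most $1/k$. In particular, $\mathbb EZ_t^4=O(1)$. Reduction changes $Z_t$ only if $|Z_t|\ge k$, so $|\bar Z_t-Z_t|\le2Z_t^2/k$.

The error is therefore $O(1/k)$ at each $t>k$. The first $k$ steps contribute at most $2k/T\le2/k$ to the average. ∎

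## C Proof of the Dimension-Free Approximation

Fix a feasible channel (3). In this appendix and the next, $D_t$ denotes its loss,

$$
D_t=\mathbb E\|m_t-\mu_t\|^2+\mathbb E\|N_t\|^2.
$$

We construct an agent with loss at most $(1+7\varepsilon/9)D_t$ at every time. Put $\gamma=\varepsilon2^{-B}/20$. Let $\xi\sim\mathcal N(0,I)$ be obtained from $Y$ by block lower triangular whitening.

### C.1 Rare Overflows

**Lemma 3 (Clipping).** *Suppose $\mathbb E\|\tilde X_t-\mu_t\|^2\le(\varepsilon/3)\,\mathbb E\|N_t\|^2$, and an agent predicts $\tilde X_t$ outside an event of probability at most $\gamma^4$. After its prediction is projected onto a suitable ball, its loss at time $t$ is at most $(1+7\varepsilon/9)D_t$.*

*Proof.* The triangle and Cauchy–Schwarz inequalities give $\mathbb E\|m_t-\tilde X_t\|^2\le(1+\varepsilon/3)D_t$. Let $\sigma_t^2=\mathbb E\|m_t\|^2$. The channel satisfies $I(H_t;X_t)\le B$, so the rate-distortion bound, applied to each coordinate, gives

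$$
D_t\ge4^{-B}\sigma_t^2. \tag{10}
$$

Let $\Pi$ project onto the centered ball of radius $\sigma_t/\gamma$. If $\sigma_t=0$, the resulting loss is zero. Otherwise, $(x-r)_+\le x^2/(4r)$ and $\mathbb E\|m_t\|^4\le3\sigma_t^4$ give $\|m_t-\Pi m_t\|_{L^2}\le\gamma\sigma_t$.

The map $\Pi$ is nonexpansive, and the ball has diameter $2\sigma_t/\gamma$. The root mean squared distance from $m_t$ to the projected prediction is therefore at most

$$
\gamma\sigma_t+\sqrt{(1+\varepsilon/3)D_t}+(2\sigma_t/\gamma)\gamma^2\le(1+\varepsilon/3)\sqrt{D_t},
$$

where we used (10). Squaring proves the claim. ∎

### C.2 Summarizing One Cut

Fix $t\ge1$ and a window $W=\{t,\dots,t'\}$. Split $\mu_W=\mu_W^-+\mu_W^+$ into its terms in $H_t$ and its terms in later observations. Write $\xi=(h,w_{t+1},\dots,w_T)$, so that $h$ is the whitened $H_t$. Factor $\operatorname{Cov}(N_W)=LL^\top$ with $L$ block lower triangular, and define $K$, with block rows $K_s$, by

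$$
L^{-1}\mu_W^-=Kh.
$$

For $s>t$, let $y_s$ be the sum of those terms of $w_s$ that involve $Y_{t+1:s}$. Then

$$
y_s=G_sh+w_s
$$

for some matrix $G_s$, and $y_{t+1:s}$ is an invertible linear function of $Y_{t+1:s}$. Similarly, $L^{-1}(X_W-\mu_W^+)$ equals $Kh$ plus independent standard Gaussian noise. The precision matrix of $h$ given $(X_{t:s-1},Y_{t+1:s})$ is therefore

$$
J_s=I+\sum_{t<r\le s}G_r^\top G_r+\sum_{t\le r<s}K_r^\top K_r,
$$

and feasibility implies

$$
\sum_{s\in W}\log\frac{\det(J_s+K_s^\top K_s)}{\det J_s}\le2R_t\le2B. \tag{11}
$$

**Lemma 4 (Causal summary).** *Let $0<\delta\le1$. There are orthonormal vectors $\phi_1,\dots,\phi_q$, release times $s_1\le\dots\le s_q$ in $W$, and numbers $\lambda_j>\delta^2$, such that $\phi_j$ is supported on the blocks up to $s_j$ and*

$$
\sum_j\log(1+\lambda_j)\le2B,\qquad q\le2B/\delta^2. \tag{12}
$$

*For arbitrary $\xi$ and $\zeta\in\mathbb R^q$, put $z_j=\phi_j^\top Kh+\zeta_j$. Then:*

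*(a) There is a fixed linear function $\hat z_j$ of $y_{t+1:s_j}$ and $z_{1:j-1}$ such that $z_j-\hat z_j=\beta_j^\top(\xi,\zeta)$, where $\|\beta_j\|^2=1+\lambda_j$.*

*(b) There are fixed linear functions $\hat u_s$ of $y_{t+1:s}$ and $\{z_j:s_j\le s\}$ such that*

$$
\|\hat u_W-Kh\|^2\le\delta^2\|\xi\|^2+(1+\delta^2)\|\zeta\|^2. \tag{13}
$$

*Proof.* **Selection.** Process $s\in W$ in increasing order, and write $a_j=K^\top\phi_j$. Let $\Pi$ project onto the vectors that are supported on the blocks up to $s$ and orthogonal to all $\phi_j$ chosen so far. Maintain

$$
P=I+\sum_{t<r\le s}G_r^\top G_r+\sum_ja_ja_j^\top,\qquad
Q=K^\top\Pi K=\sum_{t\le r\le s}K_r^\top K_r-\sum_ja_ja_j^\top.
$$

While some unit $\phi$ in the range of $\Pi$ has $\lambda=\phi^\top KP^{-1}K^\top\phi>\delta^2$, record $(\phi,s,\lambda)$ as the next $(\phi_j,s_j,\lambda_j)$ and update $\Pi,P,Q$. Each selection lowers the rank of $\Pi$. When the loop stops,

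$$
Q\preceq\delta^2P. \tag{14}
$$

The potential $\log\det(P+Q)-\log\det P$ starts at zero and stays nonnegative. Adding $G_s^\top G_s$ to $P$ cannot increase it, since it equals $\log\det(I+Q^{1/2}P^{-1}Q^{1/2})$. Adding $K_s^\top K_s$ to $Q$ then increases it by the $s$th summand of (11). Selection $j$ decreases it by $\log(1+\lambda_j)$. This proves the first part of (12). The second follows from $\log(1+\delta^2)\ge\delta^2$.

**Part (a).** Let $P_j$ be the value of $P$ just before selection $j$, and set

$$
\hat z_j=a_j^\top P_j^{-1}\Big(\sum_{t<r\le s_j}G_r^\top y_r+\sum_{i<j}a_iz_i\Big).
$$

Then

$$
z_j-\hat z_j=\zeta_j+a_j^\top P_j^{-1}\Big(h-\sum_{t<r\le s_j}G_r^\top w_r-\sum_{i<j}a_i\zeta_i\Big).
$$

The squared coefficients sum to $1+a_j^\top P_j^{-1}P_jP_j^{-1}a_j=1+\lambda_j$.

**Part (b).** Maintain a matrix $M$ and an estimate $v$ of $Mh$, starting from $M=\delta I$ and $v=0$. At time $s>t$, append the rows $\delta G_s$ to $M$ and the entries $\delta y_s$ to $v$. At every $s\in W$, for each $j$ released at $s$, also append $\sqrt{1+\delta^2}\,a_j^\top$ and $\sqrt{1+\delta^2}\,z_j$.

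The next step removes $K_s^\top K_s$ from $M^\top M$. By induction, just before that step,

$$
M^\top M=\delta^2P-Q+K_s^\top K_s\succeq K_s^\top K_s,
$$

with $P,Q$ as in (14). Let $M'=(M^\top M-K_s^\top K_s)^{1/2}$. The map $Mx\mapsto(K_sx,M'x)$ is a well-defined isometry on the range of $M$. Extend it by zero to a contraction $\Theta$. Define $(\hat u_s,v')=\Theta v$ and continue with $(M',v')$. Then

$$
\|\hat u_s-K_sh\|^2+\|v'-M'h\|^2\le\|v-Mh\|^2.
$$

The initial squared error is $\delta^2\|h\|^2$. The appended entries contribute $\delta^2\|w_s\|^2$ and $(1+\delta^2)\zeta_j^2$. Summing over $s$ proves (13). ∎

### C.3 Composing the Summaries

For $1\le t\le T$, let $l(t)$ be the largest power of two dividing $t$. Node $t$ has

$$
\text{parent } p=t-l(t),\qquad \text{window } W_t=[t,t+l(t)),\qquad \text{lifetime } (t-l(t),\,t+l(t)),
$$

with intervals restricted to $\{1,\dots,T\}$. The root $0$ has $W_0=\{1,\dots,T\}$. If $p\ne0$, then $l(p)\ge2l(t)$. Thus $W_t\subseteq W_p$ in all cases.

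Let $\ell=\lfloor\log T\rfloor+1$. The tree has depth at most $\ell$. Nodes with equal $l(t)$ have disjoint lifetimes, so at most $\ell$ nodes are alive at any time. Set

$$
\delta^2=\frac{\varepsilon}{8\ell},\qquad q_0=\lceil2B/\delta^2\rceil,\qquad \Delta=\frac{\delta^2}{(T+1)\sqrt{q_0}}.
$$

Apply Lemma 4 to each node $t\ge1$ and its window. We define numbers $c_j\in\Delta\mathbb Z$, one per selected vector, and an approximation $\mu^{(t)}$ of $\mu$ on $W_t$. They will satisfy the following invariant.

> $(\ast)$ Each $\mu_s^{(t)}$ is a fixed linear function of $Y_{t+1:s}$ and of those $c_j$ of node $t$ with $s_j\le s$.

The root has no $c_j$, and $\mu^{(0)}=\mu$. For node $t$ with parent $p$ and window $W=W_t$, define in increasing order of $j$

$$
c_j^\circ=\phi_j^\top L^{-1}\big(\mu_W^{(p)}-\mu_W^+\big)-\hat z_j,\qquad z_j=c_j+\hat z_j, \tag{15}
$$

where $c_j$ is the following rounding of $c_j^\circ$.

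Since $L^{-1}$ is block lower triangular, the first term of $c_j^\circ$ involves only times up to $s_j$. Inductively, $\hat z_j$ is linear in $Y_{t+1:s_j}$ and $c_{1:j-1}$. By $(\ast)$ for the parent,

$$
c_j^\circ=\sum_{r=p+1}^{s_j}\alpha_{jr}^\top Y_r+\psi_j, \tag{16}
$$

where the $\alpha_{jr}$ are fixed, and $\psi_j$ is a fixed linear combination of $c_{1:j-1}$ and the parent's numbers released by time $s_j$. Round each of the at most $T+1$ terms in (16) to the nearest multiple of $\Delta$, and let $c_j$ be their sum. The vector $\rho=c-c^\circ$ always satisfies $\|\rho\|\le\delta^2$.

Finally, set $\mu_W^{(t)}=L\hat u_W+\mu_W^+$, which satisfies $(\ast)$. The ideal prediction is $\tilde X_t=\mu_t^{(t)}$. It depends only on the numbers of node $t$ released at time $t$.

### C.4 Error Propagation

Let $L_t$ be the factor $L$ of node $t$, and put $e^{(t)}=L_t^{-1}(\mu^{(t)}-\mu)_{W_t}$, with $e^{(0)}=0$. By (15), the $z_j$ have the form required in Lemma 4, with

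$$
\zeta=Ze^{(p)}+\rho,\qquad Z=\Phi\,L_t^{-1}\mathcal R\,L_p.
$$

Here $\Phi$ has rows $\phi_j^\top$, and $\mathcal R$ restricts from $W_p$ to $W_t$. The matrix $L_t^{-1}\mathcal RL_p$ has orthonormal rows, because $\mathcal RL_pL_p^\top\mathcal R^\top=L_tL_t^\top$. Hence $\|Z\|\le1$.

The error $e^{(t)}=\hat u_W-Kh$ is a linear function of $(\xi,\zeta)$. By induction, $e^{(t)}=E_t\xi+f_t$ for a fixed matrix $E_t$ and a bounded random vector $f_t$. Applying (13) separately to $(\xi,ZE_p\xi)$ and $(0,Zf_p+\rho)$ gives

$$
\|E_t\|^2\le\delta^2+(1+\delta^2)\|E_p\|^2,\qquad
\|f_t\|\le\sqrt{1+\delta^2}\,\big(\|f_p\|+\delta^2\big).
$$

Since the depth is at most $\ell$,

$$
\|E_t\|^2\le(1+\delta^2)^\ell-1\le\varepsilon/7,\qquad
\|f_t\|\le\ell\delta^2(1+\delta^2)^{\ell/2}\le\varepsilon/7. \tag{17}
$$

Every unit vector $u$ therefore satisfies

$$
\mathbb E(u^\top e^{(t)})^2\le\big(\sqrt{\varepsilon/7}+\varepsilon/7\big)^2\le\varepsilon/3.
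$$

The vector $\tilde X_t-\mu_t$ is the first block of $L_te^{(t)}$, so

$$
\mathbb E\|\tilde X_t-\mu_t\|^2\le(\varepsilon/3)\,\mathbb E\|N_t\|^2. \tag{18}
$$

### C.5 Proof of Theorem 1

By Lemma 4(a), $c_j=\beta_j^\top(\xi,\zeta)$. By (17), this is the sum of a centered Gaussian of variance at most $2(1+\lambda_j)$ and a term bounded by $\sqrt{1+\lambda_j}$. Put $\kappa=\sqrt{\ln(Tq_0/\gamma^4)}$. The inequality

$$
|c_j|\le(1+2\kappa)\sqrt{1+\lambda_j} \tag{19}
$$

fails with probability at most $e^{-\kappa^2}$. There are at most $Tq_0$ such numbers, so (19) holds for all of them with probability at least $1-\gamma^4$.

Throughout the lifetime of a node, the agent keeps for each $j$ one integer register modulo

$$
n_j=2\big\lceil(1+2\kappa)\sqrt{1+\lambda_j}/\Delta\big\rceil+1.
$$

At each time $r\in(p,s_j]$, it adds the rounded term $\alpha_{jr}^\top Y_r$, in units of $\Delta$. At time $s_j$, it also adds the rounded term $\psi_j$. From then on, it reads $c_j$ as $\Delta$ times the centered representative of the register.

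Within a time step, parents are processed before children, and registers in increasing order of $j$. The parent is alive at $s_j$ because $W_t\subseteq W_p$, so all the inputs to $\psi_j$ are available. The state consists of the live registers, and the prediction is computed from them.

When (19) holds throughout, induction in the processing order shows that every $c_j$ is read correctly. The agent then predicts $\tilde X_t$. By (18) and Lemma 3, its clipped prediction has loss at most $(1+7\varepsilon/9)D_t$.

By (12), one node uses

$$
\sum_j\log n_j\le B+\frac{16\ell B}{\varepsilon}\log\frac{5(1+2\kappa)}{\Delta}
$$

bits. The last logarithm is $O(\log((B+2)T/\varepsilon))$, and at most $\ell$ nodes are alive. This proves (6).

If $V(B)>0$, choose a channel close enough to optimal that $(1+7\varepsilon/9)\sum_tD_t\le(1+\varepsilon)V(B)$. If $V(B)=0$, then (10) forces $m_t=0$ for all $t$, and predicting zero suffices. Finally, (7) follows from Proposition 1. ∎

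## D Proof of First-Order Tightness

We again fix a feasible channel and verify the hypotheses of Lemma 3. This time each scalar prediction receives its own registers, with coarser digits added as its due time approaches.

### D.1 Scalar Costs and Checkpoints

Index the $n=dT$ coordinates of $X$ in time order, and let $s(i)$ be the time of coordinate $i$. Put $\tau_i^2=n\operatorname{Var}(N_i)$, so that $\operatorname{Cov}(N)\preceq\operatorname{diag}(\tau_i^2)$. The channel

$$
x_i=\mu_i+\tau_i\eta_i,\qquad \eta\sim\mathcal N(0,I),
$$

is obtained in law by adding independent noise to $X$. By (9) and data processing, it is feasible.

For $0\le t\le s(i)$, let $\pi_{t,i}$ be the linear function that gives the conditional mean of $x_i$ from

$$
Y_{t+1:s(i)}\quad\text{and}\quad\{x_k:k<i,\ s(k)\ge t\}.
$$

Let $v_{t,i}$ be the residual variance, and put $b_{t,i}=\frac12\log(v_{t,i}/\tau_i^2)$. Then $\pi_{0,i}=\mu_i$, $b_{0,i}=0$, and $b_{t,i}$ is nondecreasing in $t$. The chain rule in (2) gives

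$$
\sum_{i:\,s(i)\ge t}b_{t,i}\le B. \tag{20}
$$

Let $g=\sqrt{B\Lambda/n}$. Fix $i$ and drop it from the subscripts of $\pi$, $v$ and $b$. Starting from $t_0=0$, let $t_j$ be the largest $t\le s(i)$ with $b_t\le b_{t_{j-1}+1}+g$, and stop when $t_j=s(i)$. Maximality of the earlier checkpoints shows that, for $t\in(t_{j-1},t_j]$,

$$
b_{t_j}\le b_t+g,\qquad j\le1+b_t/g. \tag{21}
$$

### D.2 Registers and Carries

First consider registers of unlimited range. Register $j$ of coordinate $i$ exists from time $t_{j-1}+1$ through $s(i)$. It accumulates $\pi_{t_{j-1}}-\pi_{t_j}$, evaluated on the observations and the agent's own unclipped predictions $\tilde x_k$. Its grid spacing is

$$
\Delta_j=\frac{\varepsilon}{2nT}\sqrt{v_{t_{j-1}}}.
$$

The increment at time $r$ consists of the terms in $Y_r$ and in the predictions made at time $r-1$. At $r=s(i)$, it also includes the terms in earlier coordinates of the current prediction. At each time, the existing registers are processed in decreasing order of $j$. Register $j$ adds to its increment the remainder from register $j+1$, if that register exists. It accumulates the result rounded to its grid and passes the remainder to register $j-1$. The remainder from register $1$ is discarded.

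With final contents $c_j$, define $\tilde x_i=\pi_{s(i)}+\sum_jc_j$. The function $\pi_{s(i)}$ involves only earlier coordinates at the same time. Thus each prediction is a function of the current state, and the next update can recompute it.

The sum telescopes, leaving $|\tilde x_i-\mu_i|\le T\Delta_1=\varepsilon\tau_i/(2n)$. This implies (18). It also shows that the vector $\tilde\eta$ with entries $(\tilde x_i-\mu_i)/\tau_i$ has norm at most $1$.

### D.3 Proof of Theorem 2

In the Gaussian channel, $x_i-\pi_t=\beta^\top(\xi,\eta)$ for some $\beta$ with $\|\beta\|^2=v_t$. The same linear identity holds for the agent, with $\tilde\eta$ in place of $\eta$. Hence $\tilde x_i-\pi_t$ is a centered Gaussian of variance at most $v_t$, plus a term bounded by $\sqrt{v_t}$.

The content $c_j$ is the difference of two such residuals, at $t_j$ and $t_{j-1}$, plus remainders of total size at most $2\sqrt{v_{t_j}}$. Let $\kappa=\sqrt{\ln(nT/\gamma^4)}$. There are at most $nT$ registers. With probability at least $1-\gamma^4$, all of them satisfy

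$$
|c_j|\le(4+3\kappa)\sqrt{v_{t_j}}.
$$

As in Appendix C.5, store each register modulo the number of grid points in this range. On that event, every final content is read correctly, so Lemma 3 applies.

Register $j$ uses $b_{t_j}-b_{t_{j-1}}+O(\Lambda)$ bits. By (20) and (21), the state at time $t$ uses at most

$$
\sum_{i:\,s(i)\ge t}\Big[b_{t,i}+g+\Big(1+\frac{b_{t,i}}g\Big)O(\Lambda)\Big]
\le B+ng+O\big((n+B/g)\Lambda\big)
$$

bits, which is (8). Choosing a nearly optimal channel as in Appendix C.5 completes the proof. ∎
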